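# A Square-Root Limit on Efficient Alphabet Decomposition, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DECO algorithm predicts a $k$-ary sequence with a tree of binary Context Tree Weighting (CTW) predictors, usually arranged as a Huffman tree. We study how much of the advantage of the *best* tree can be obtained efficiently. Let $L$ be the size of a source, where each node of its decomposition is charged for the contexts that can reach it. The best tree has redundancy $O(L\log n)$. Trees chosen from letter frequencies can lose a factor of order $k$. We give a polynomial-time predictor whose expected redundancy loses only $\sqrt k$, up to logarithmic factors, on every source. Assuming the planted clique conjecture, no polynomial-time predictor achieves a smaller exponent. Under the same assumption, the lower bound extends to the point-wise redundancy of all deterministic polynomial-time lossless compressors.

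## 1. Introduction

A successful way to apply CTW (Willems et al., 1995) to a large alphabet is to predict each symbol through a hierarchy of binary decisions (Tjalkens et al., 1994; Volf, 2002). Begleiter and El-Yaniv (2006) named this method DECO and bounded its redundancy by a sum over the nodes of the hierarchy. Each term depends on the size of the context tree needed at that node. They showed that Huffman's tree minimizes the sum once all these sizes are replaced by a common upper bound. They also found better trees by local search, and asked how well the decomposition can be optimized.

We consider this question for all efficient predictors, whether or not they use a tree. Our benchmark is DECO with the best decomposition. Its redundancy is $O(L\log n)$, where $L$ counts, for each node, the contexts that can reach it (Definition 1). We prove three results.

1. Every rule that chooses the tree from letter frequencies has expected redundancy $\Omega(kL\log n)$ on some first-order source, for large even $k$ and $n\ge k^5$ (Theorem 4).
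2. A polynomial-time predictor has expected redundancy $O(\sqrt k\,L\log^2k\,\log(nk(D+1)))$ on every source of order at most $D$ (Theorem 10). It needs no mixing assumption and no lower bound on the probabilities.
3. Under the planted clique conjecture, for every $\varepsilon>0$ and infinitely many $k$, each polynomial-time predictor has expected redundancy at least $k^{3/2-\varepsilon}$ on some source with $L=O(k\log^2k)$ and $n\le k^3$ (Theorem 15). The same bound holds for the point-wise redundancy of deterministic polynomial-time compressors, which may read their entire input first (Theorem 16).

Thus, under the conjecture, the worst-case factor in the expected redundancy can be reduced from $k$ to about $\sqrt k$, and no further.

Throughout, $\Sigma$ is an alphabet of size $k\ge2$, and logarithms are natural unless a base is shown. Algorithms are given $k$, an order bound $D$, an initial context $\mathbf x_{1-D}^0$ and the length $n\ge2$. Polynomial time means polynomial in $n$, $k$ and $D$. At time $t$, a predictor outputs a distribution $q_t$ based on the past, and $p_t$ denotes the corresponding conditional distribution of a source $P$. The *point-wise redundancy* is $\sum_t\log(p_t(x_t)/q_t(x_t))$. The *expected redundancy* is its mean under $P$, namely $\mathbb E\sum_t\mathrm{KL}(p_t\|q_t)$.

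## 2. Preliminaries

This section defines the sources and the benchmark. Earlier work is discussed in Section 6.

### 2.1 Decomposed Sources

A context $c\in\Sigma^{\le D}$ is *active* at time $t$ if it is a suffix of $\mathbf x_{t-D}^{t-1}$. A *topology* is a full $k$-ary tree of contexts, rooted at the empty context, in which the children of $c$ are the strings $\sigma c$.

A *decomposition tree* $T$ is a full binary tree with leaf set $\Sigma$. Let $\Sigma_v$ be the set of symbols below the node $v$. A *decomposed source* assigns to each internal node $v$ a topology $\mathcal S_v$, and to each leaf of $\mathcal S_v$ a distribution over the two children of $v$. A symbol is generated by walking down $T$, using at each $v$ the active leaf of $\mathcal S_v$. Every tree source has such a representation for every $T$ (Begleiter and El-Yaniv, 2006, Lemma 15).

**Definition 1** *A string $s\in\Sigma^D$ is* reachable *if it is active at some time with positive probability. A context is* live *for $A\subseteq\Sigma$ if it is a suffix of a reachable $s$ with $P(A|s)>0$. Let $L_v$ count the root of $\mathcal S_v$ and its other nodes that are live for $\Sigma_v$. The* size *of the source is $L=\sum_vL_v$.*

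The bound of Begleiter and El-Yaniv counts all leaves of each $\mathcal S_v$, including contexts that never occur. The size $L$ is at most twice that count and can be much smaller. The next lemma shows that DECO does not pay for the difference.

### 2.2 The DECO Algorithm

The KT estimator (Krichevsky and Trofimov, 1981) predicts a bit by adding $1/2$ to both counts. On a string of $j\ge1$ bits with maximum likelihood $\mathrm{ML}$,

$$\frac{\mathrm{ML}}{2\sqrt j}\le \mathrm{KT}\le\frac{\mathrm{ML}}{\sqrt j}.\tag{1}$$

The left inequality is from Willems et al. (1995). The right one follows by applying Stirling's bounds to $\mathrm{KT}=\Gamma(a+\frac12)\Gamma(b+\frac12)/(\pi j!)$, where $a,b$ are the counts.

Fix a node $v$. Let $\mathrm{KT}(c)$ be the KT probability of the decisions made at $v$ while $c$ was active. CTW computes
$$\mathrm{mix}(c)=\tfrac12\mathrm{KT}(c)+\tfrac12\prod_\sigma\mathrm{mix}(\sigma c),$$
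with $\mathrm{mix}(c)=\mathrm{KT}(c)$ at depth $D$. DECO multiplies the values at the empty context over all $v$.

**Lemma 2** *If DECO uses the tree of a source of size $L$, then its point-wise redundancy is at most $L\log(4\sqrt n)$ on every sequence of positive probability.*

**Proof** A context never seen by $v$ has $\mathrm{mix}(c)=1$, and every context seen by $v$ is live for $\Sigma_v$. Keep the second term of the recursion at the seen internal nodes of $\mathcal S_v$, and the first term at its seen leaves. Each such node costs a factor of at most $2$. By (1), each such leaf costs a further factor of at most $2\sqrt n$. ∎

There are at most $(2k)^k$ decomposition trees. Their uniform mixture therefore has redundancy $O(L\log n+k\log k)$ without knowing the tree, at an exponential cost in time.

**Observation 3** *If $\mathbb Ee^{-Z}\le C$ with $C\ge1$, then $\Pr(Z<-z)\le Ce^{-z}$. Hence the negative part of $Z$ has mean at most $1+\log C$.*

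## 3. A Lower Bound for Frequency-Based Decompositions

The following theorem covers Huffman trees, frequency-ordered combs and random trees. It makes no computational assumption.

**Theorem 4** *Let $k$ be even and sufficiently large, $n\ge k^5$ and $D=1$. Consider any randomized rule that maps the letter counts of $\mathbf x_1^n$ to a list of at most $e^{k/20}$ trees. There is a source with $L=2k-1$ on which DECO, using the best tree in the list in hindsight, has expected redundancy at least $\frac1{40}k^2\log n$.*

**Proof** Split $\Sigma$ uniformly at random into two *sides* of size $k/2$. Let $P(\sigma|s)$ be $3/(2k)$ if $\sigma$ and $s$ are on the same side, and $1/(2k)$ otherwise. If the root of $T$ separates the sides, then only the root depends on the context, so $L=2k-1$. We bound the redundancy averaged over the split.

*A fixed tree.* At least $k/2$ nodes have a leaf child. For each such node $v$, fix a leaf child $a_v$ and put $B_v=\Sigma_v\setminus\{a_v\}$. Call $v$ *mixed* if at least half of $B_v$ is on the side opposite to $a_v$.

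Suppose first that sides are assigned by independent fair coins. Examine these nodes by increasing height, revealing the sides of $B_v$ before that of $a_v$. Each node is mixed with conditional probability at least $1/2$. By Hoeffding's inequality, fewer than $k/8$ are mixed with probability at most $e^{-k/16}$. Conditioning on equal sides multiplies this bound by at most $k+1$.

*Trees chosen from the counts.* Let $X$ be the number of letters from the first side. Given the split and $X=i$, the counts are uniform multinomials within each side. Their likelihood ratio against the counts of an i.i.d. uniform sequence is thus $\Pr(X=i)/(2^{-n}\binom ni)$.

At each step the side is either copied or redrawn by a fair coin, with equal probabilities. Hence $\mathbb E(X-n/2)^2=O(n)$. Given $J\ge1$ redrawing times, $X$ is a constant plus a combination of $J$ fair bits with positive coefficients. Such a sum takes no value with probability above $J^{-1/2}$ (Erdős, 1945). Since $J\ge n/4$ except with exponentially small probability, $\Pr(X=i)=O(n^{-1/2})$.

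With probability $1-o(1)$ we have $|X-n/2|\le k^{1/4}\sqrt n$, and then the likelihood ratio is $e^{O(\sqrt k)}$. Uniform counts are independent of the split. So the probability that some listed tree has fewer than $k/8$ mixed nodes is at most
$$o(1)+e^{O(\sqrt k)}e^{k/20}(k+1)e^{-k/16}=o(1).$$

*The cost of a mixed node.* Let $n(s,\sigma)$ be the transition counts. The chain restarts from the uniform distribution with probability $1/2$ at each step. Thus $n(s,\sigma)$ has mean $nP(\sigma|s)/k+O(1)$ and variance $O(n/k^2)$. Let $\mathcal E$ be the event that every count is within one percent of $nP(\sigma|s)/k$. Chebyshev's inequality gives $\Pr(\mathcal E)=1-O(k^4/n)$.

Assume $\mathcal E$, and let $\mathrm{ML}_v$ be the first-order maximum likelihood of the decisions at $v$. Every context is seen by $v$ at least $\sqrt n$ times. By (1), $\prod_s\mathrm{KT}(s)\le n^{-k/4}\mathrm{ML}_v$.

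Let $v$ be mixed. The fraction of occurrences preceded by the side of $a_v$ is at least $0.74$ for $a_v$, and at most $0.51$ for $B_v$. One of these fractions differs from the pooled fraction by at least $0.1$, and each is based on at least $0.99n/k$ occurrences. By Pinsker's inequality, conditioning on the previous side raises the maximal log-likelihood by at least $n/(60k)$. For large $k$, the zero-order KT probability is therefore also at most $n^{-k/4}\mathrm{ML}_v$.

Consequently, CTW assigns at most $n^{-k/4}\mathrm{ML}_v$ at a mixed node. It assigns at most $\mathrm{ML}_v$ at every other node.

*Summing up.* For every tree, $\prod_v\mathrm{ML}_v$ equals the first-order maximum likelihood $\mathrm{ML}$ of the sequence. With $n(s)=\sum_\sigma n(s,\sigma)$,
$$\log\frac{\mathrm{ML}}{P(\mathbf x_1^n)}\le\sum_{s,\sigma}\frac{(n(s,\sigma)-n(s)P(\sigma|s))^2}{n(s)P(\sigma|s)}.$$
On $\mathcal E$ the denominators are at least $n/(3k^2)$. The numerators are squares of martingales, and their expectations sum to at most $n$. The exceptional events contribute at least $-O(k\log k)$, by Observation 3 with $C=(2k)^k$. The expected redundancy is thus at least
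$$(1-o(1))\,\frac k8\cdot\frac k4\log n-3k^2-O(k\log k).\qquad∎$$

## 4. Redundancy Bounds for an All-Pairs Predictor

We now describe a predictor, PAIRS, that never chooses a tree. It maintains simple rules for correcting a prediction, and outputs a distribution that their weighted average leaves unchanged. This fixed-point device comes from the study of internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007).

### 4.1 The Algorithm

Put $\eta=1/(16\lceil\sqrt k\rceil)$, $K=n(D+1)k^2$ and $\Lambda=\log(nk(D+1))$. Suppose that a context $c$ has been active $j$ times so far, and was followed $j_a$ times by the symbol $a$. It has the following rules, each acting on a distribution $q$.

- The *pair rule* for $\{a,b\}$ redivides the mass $q(a)+q(b)$ in the ratio $(j_a+\frac12):(j_b+\frac12)$.
- The *frequency rule* returns $(1-\eta)q+\eta f$, where $f(a)=j_a/j$. It returns $q$ if $j=0$.
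- The *floor rule* mixes $q$ with the uniform distribution, giving the latter weight $1/(j+2)$.

All rules of an inactive context return $q$. Thus, at time $t$, each rule $i$ is a stochastic matrix $M_{i,t}$. At most $K$ rules are ever active.

**Algorithm 1** (PAIRS)

1. Reserve $K$ weights $w_i=1/K$. Assign a weight to each rule when its context first becomes active. Unassigned weights carry the identity matrix.
2. At time $t$, output the distribution $q_t$ satisfying $\sum_iw_iM_{i,t}q_t=(\sum_iw_i)q_t$.
3. Observe $x_t$. Multiply each $w_i$ by $(M_{i,t}q_t)(x_t)/q_t(x_t)$, and round down to $O(\log n)$ significant bits with relative error at most $1/(2n)$.

**Lemma 5** *PAIRS runs in polynomial time. For every sequence and every rule $i$,*
$$\sum_t\log\frac{(M_{i,t}q_t)(x_t)}{q_t(x_t)}\le\log(2K).\tag{2}$$

**Proof** The floor rule of the empty context makes the averaged matrix positive, so $q_t$ is unique and positive. By step 2, the multiplications preserve the total weight. Hence $w_i\le1$ at all times. Rounding costs each weight a total factor of at most $2$, which gives (2).

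Every multiplier is at least $1/(2n+2)$, so the weights have polynomial bit length. Step 2 is then a rational linear system of polynomial size. ∎

### 4.2 Analysis

The frequency rule would correct any large error, unless that error were correlated with the sampling noise. The pair rules limit this correlation. They force $p_t/q_t$ to vary slowly along the leaves of the unknown tree, while the noise cancels over long intervals of leaves.

Fix a source with tree $T$, and order $\Sigma$ by the leaves of $T$. Let $A\subseteq\Sigma$ with $|A|\ge2$. Call $c$ *$A$-homogeneous* if the conditional distribution $P(\cdot|A,s)$ is the same for all reachable $s$ that end in $c$ and have $P(A|s)>0$. For every reachable $s$ with $P(A|s)>0$, take its shortest $A$-homogeneous suffix. Let $\mathcal C(A)$ be the set of these suffixes. Whenever $p_t(A)>0$, exactly one member of $\mathcal C(A)$ is active.

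We call the members of $\mathcal C(\Sigma)$ *states*, and denote their number by $m$.

**Lemma 6** *We have $m\le L$. For any family of disjoint intervals $A$ with $|A|\ge2$, we have $\sum_A|\mathcal C(A)|\le3L$.*

**Proof** Let $V(A)$ be the set of internal nodes on paths between symbols of $A$. We first show that
$$|\mathcal C(A)|\le\sum_{v\in V(A)}L_v.\tag{3}$$
The empty context is counted in every $L_v$. Let $c\in\mathcal C(A)$ be nonempty, so that its parent $c'$ is not $A$-homogeneous. Choose a reachable $s$ ending in $c$ with $P(A|s)>0$.

Suppose that $c'$ is not internal in $\mathcal S_v$ for any $v\in V(A)$ with $P(\Sigma_v|s)>0$. Each such $v$ then uses the same distribution in all contexts ending in $c'$. Follow the path from the lowest common ancestor of $A$ to any $a\in A$. In all these contexts, its branch probabilities agree with those under $s$, up to and including the first zero. Their product is therefore the same, and $c'$ is $A$-homogeneous, a contradiction.

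So $c$ is a node of some $\mathcal S_v$ with $v\in V(A)$, and is live for $\Sigma_v$. This proves (3), and hence $m\le L$.

Now consider the $k-1$ paths between consecutive leaves. Each edge lies on at most two of them, since the leaves below it form an interval. Each internal node therefore lies on at most three. For an interval $A$, the paths between its consecutive symbols cover $V(A)$. Summing (3) completes the proof. ∎

**Remark 7** The same argument counts every live child of a context that is not $\Sigma$-homogeneous. The topology whose internal nodes are these non-homogeneous contexts thus has at most $L$ live nodes. It can be used at every node of any tree. By Lemma 2, every tree has redundancy $O(kL\log n)$, so the order of Theorem 4 is the worst possible.

For distributions $p$ and $q>0$, define
$$u(a)=\min\{4,\ p(a)/q(a)\},\qquad H=\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2,$$
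$$d(a,b)=(p(a)+p(b))\,\mathrm{KL}\big(p(\cdot|\{a,b\})\,\|\,q(\cdot|\{a,b\})\big).$$
Terms involving conditioning on, or division by, a zero probability are taken to be zero. The next lemma is proved in Appendix A.

**Lemma 8** *(i) For all $a\ne b$, $\min\{p(a),p(b)\}\,(u(a)-u(b))^2\le128\,d(a,b)$.*

*(ii) Let $f$ be a distribution supported within the support of $p$, let $\xi=f-p$, and let $0<\eta\le1/16$. Then*
$$\sum_ap(a)\log\Big(1-\eta+\eta\frac{f(a)}{q(a)}\Big)\ge\frac\eta2H+J+\eta\langle u,\xi\rangle-32\eta^2\sum_a\frac{\xi(a)^2}{p(a)},$$
*where*
$$J=\sum_{a:\,f(a)\ge p(a)/2}p(a)\log^+\frac{\eta\,p(a)}{4q(a)}.$$

We apply these definitions to $p_t$, $q_t$ and $f_t$. Here $f_t$ is the empirical distribution after the $j_t$ earlier visits to the current state. If $j_t=0$, we set $f_t=0$ and $J_t=0$. We write $\sum'_t$ for a sum over the times with $j_t\ge1$.

The source can be generated by giving each state its own i.i.d. list of symbols, and reading the next entry at each visit. For a partition $\Pi$ of $\Sigma$, summing the binomial variances over all states and all $1\le j\le n$ gives
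$$\mathbb E{\sum_t}'\sum_{B\in\Pi}\frac{\xi_t(B)^2}{p_t(B)}\le m|\Pi|(1+\log n).\tag{4}$$
This is valid because the terms for visits that never occur are nonnegative.

**Lemma 9** $\ \mathbb E\sum'_t|\langle u_t,\xi_t\rangle|=O(\sqrt{kLm}\,\Lambda\log k)$.

**Proof** For an interval $A$, let $\bar u_t(A)$ be the $p_t$-weighted mean of $u_t$ on $A$. Put
$$W_t(A)=\sum_{a\in A}p_t(a)\big(u_t(a)-\bar u_t(A)\big)^2.$$
This vanishes on singletons. Otherwise,
$$W_t(A)=\sum_{\{a,b\}\subseteq A}\frac{p_t(a)p_t(b)}{p_t(A)}\big(u_t(a)-u_t(b)\big)^2\le128\sum_{\{a,b\}\subseteq A}p_t(\{a,b\}|A)\,d_t(a,b),\tag{5}$$
where the inequality is Lemma 8(i).

Fix $c\in\mathcal C(A)$. While $c$ is active and $p_t(A)>0$, the coefficients $p_t(\{a,b\}|A)$ are constant and sum to $|A|-1$. A pair with a positive coefficient has a fixed conditional distribution $\theta$. Thus,
$$\mathbb E\sum_{t:\,c\text{ active}}d_t(a,b)=\mathbb E\sum_{\substack{t:\,c\text{ active}\\x_t\in\{a,b\}}}\log\frac{\theta(x_t)}{q_t(x_t|\{a,b\})}\le\log(2\sqrt n)+\log(2K).$$
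Here we compared $\theta$ with KT by (1), and KT with $q_t$ by (2) for the pair rule. Together with (5), this gives
$$\mathbb E\sum_tW_t(A)=O(|A|\,|\mathcal C(A)|\,\Lambda).\tag{6}$$

For $0\le l\le\lceil\log_2k\rceil$, let $\Pi_l$ divide $\Sigma$ into consecutive intervals of length $2^l$, the last possibly shorter. Let $u_t^l$ equal $\bar u_t(A)$ on each $A\in\Pi_l$. The coarsest of these functions is constant, and $\xi_t$ sums to zero. Hence
$$\langle u_t,\xi_t\rangle=\sum_l\langle u_t^l-u_t^{l+1},\xi_t\rangle.$$
The $l$th difference is constant on the cells of $\Pi_l$. Its squared $L^2(p_t)$ norm is at most $\sum_{A\in\Pi_{l+1}}W_t(A)$. Therefore,
$$\begin{aligned}\mathbb E{\sum_t}'|\langle u_t^l-u_t^{l+1},\xi_t\rangle|&\le\Big(\mathbb E\sum_t\sum_{A\in\Pi_{l+1}}W_t(A)\Big)^{1/2}\Big(\mathbb E{\sum_t}'\sum_{B\in\Pi_l}\frac{\xi_t(B)^2}{p_t(B)}\Big)^{1/2}\\&=O\Big(\sqrt{2^lL\Lambda}\cdot\sqrt{2^{-l}km\Lambda}\Big).\end{aligned}$$
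The first step is the Cauchy–Schwarz inequality. The second uses (6), Lemma 6 and (4). The powers of two cancel, and there are $O(\log k)$ levels. ∎

**Theorem 10** *On every decomposed source of order at most $D$, with size $L$ and $m$ states, the expected redundancy of PAIRS is*
$$O\big(\sqrt{kLm}\,\Lambda\log^2k\big),\quad\text{and hence}\quad O\big(\sqrt k\,L\,\Lambda\log^2k\big).$$

**Proof** Put $\Phi=\sqrt{kLm}\,\Lambda\log k$. Sum (2) over the frequency rules of the $m$ states and take expectations. Lemma 8(ii), Lemma 9 and (4) give
$$\mathbb E{\sum_t}'\Big(\frac\eta2H_t+J_t\Big)\le m\log(2K)+O(\eta\Phi)+32\eta^2mk(1+\log n)=O(\eta\Phi),$$
where the last step uses $m\le L$. First visits add at most $2m$ to $\sum_tH_t$. Thus,
$$\mathbb E\sum_t(H_t+J_t)=O(\Phi).\tag{7}$$

It remains to pass from $H_t$ to the KL divergence. Define
$$F_t=\sum_ap_t(a)\log^+\frac1{(j_t+2)k\,q_t(a)}.$$
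For $0<\alpha\le1$ and $z>0$ we have $\log(\alpha+z)\ge\log\alpha+\log^+z$. The floor rule of the current state therefore has conditional expected gain at least $F_t-1/(j_t+1)$ in (2). Hence
$$\mathbb E\sum_tF_t=O(m\Lambda).\tag{8}$$

Suppress $t$, and write $\mathrm{KL}(p\|q)$ as the sum over symbols of $p\log(p/q)-p+q$. If $p\le4q$, the term is at most $(p-q)^2/q\le9(\sqrt p-\sqrt q)^2$. The other symbols have total $p$-mass at most $4H$, and their terms are at most $p\log(p/q)$. For these symbols,
$$\log\frac pq\le\begin{cases}\log^+\dfrac{\eta p}{4q}+\log\dfrac4\eta,&f\ge p/2,\\[2mm]\log^+\dfrac1{(j+2)kq}+\log(2k^2)+\dfrac{jp}k,&f<p/2.\end{cases}$$
The second case uses $(j+2)p\le2k(1+jp/k)$. It follows that
$$\mathrm{KL}(p_t\|q_t)\le O(\log k)H_t+J_t+F_t+\sum_{a:\,f_t(a)<p_t(a)/2}\frac{j_t\,p_t(a)^2}k.$$

For a fixed state and $j\ge1$, Chernoff's bound gives $\Pr(f(a)<p(a)/2)\le e^{-jp(a)/8}$. Since $z^2e^{-z/8}\le35$, the last sum has mean at most $35/j$. As in (4), its total contribution is $O(m\Lambda)$. Equations (7) and (8) bound the other terms. ∎

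On the sources of Theorem 4, PAIRS has expected redundancy $O(k^{3/2}\log^2k\log n)$, against $\Omega(k^2\log n)$ for Huffman's tree.

## 5. The Gap That Remains

We now show that the exponent in Theorem 10 is optimal under a standard assumption (Jerrum, 1992; Kučera, 1995; see Kothari et al., 2023, Conjecture 2.6).

**Conjecture 11 (Planted Clique)** *Fix $0<\beta<1/2$. No randomized polynomial-time algorithm distinguishes $G(\nu,1/2)$ from the same graph with a clique planted on $2\lceil\nu^\beta\rceil$ random vertices, with both error probabilities tending to zero.*

Let $\mathcal F_k$ be the class of decomposed sources over $k$ symbols with $D\le2\log_2k$ and $L\le8k\log_2^2k$. For $n\le k^3$, the best tree has redundancy $O(k\log^3k)$ on this class.

### 5.1 Sources Built from Graphs

Let $\nu$ be large and $\kappa=\lceil\nu^\beta\rceil$. Let $N$ be the least power of two that is at least $\nu\log^2\nu$. Let $r$ be the largest power of two that is at most $N/(4\kappa)$. Set
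$$h=\log_2(rN),\qquad k=N+2h,\qquad D=h,\qquad n=(h+1)rN^2/4\le k^3.$$
Given $0<\varepsilon<1/2$, we take $\beta=(1-\varepsilon)/2$. Since $r\kappa^2\ge N\kappa/8$,
$$k^{3/2-\varepsilon}=o(r\kappa^2).\tag{9}$$

The alphabet consists of $N$ *payload* letters, identified with $[N]=\{1,\dots,N\}$, and two *address* letters for each of $h$ positions. The initial context consists of payload letters. A *block* spells an address $(j,i)\in[r]\times[N]$ in binary, and ends with a payload letter.

Let $A_j,B_j\subseteq[N]$ have size at most $\kappa$, for $j\in[r]$. The source $P_{A,B}$ emits independent blocks with uniform addresses. At address $(j,i)$, the payload is uniform on $[N]\setminus B_j$ if $i\in A_j$, and uniform on $[N]$ otherwise.

Let $n_j$ count the blocks with address in $\{j\}\times A_j$. If all $|A_j|=\kappa$, Chernoff's bound shows that, with probability $1-o(1)$,
$$n_j\ge\kappa N/8\quad\text{for all }j.\tag{10}$$

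**Lemma 12** *If the sets $B_j$ are disjoint, then $P_{A,B}\in\mathcal F_k$.*

**Proof** Let the root separate address letters from payload letters. On the address side, use $h-1$ nodes to separate the positions. These $h$ decisions depend only on the previous letter, so each has $L_v\le k+1$. The two letters of a position are separated by a fair coin.

On the payload side, form groups from the nonempty sets $B_j$ and the set of remaining letters. Join the groups by a balanced tree, of height at most $h$. Decisions within a group do not depend on the context.

A node $v$ above the groups divides its mass in proportion to the numbers of letters, except at addresses $(j,i)$ with $i\in A_j$ and $B_j$ below $v$. Let $\mathcal S_v$ be the smallest topology having these addresses as leaves. Each such $j$ contributes at most $h\kappa$ internal nodes. A payload letter always follows a complete address, so each internal node has only two children that are live for $\Sigma_v$. Altogether,
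$$L\le k+hk+2h^2\kappa r\le2h^2k,$$
and $h\le2\log_2k$. ∎

We say that a random $N\times N$ binary matrix *has rectangle* $A\times B$ if its entries in $A\times B$ are ones and all the others are independent fair bits. Let $\mu$ be the law of such a matrix when $A$ and $B$ are independent uniform $\kappa$-subsets.

**Lemma 13** *There is a randomized polynomial-time simulation that maps $r$ binary matrices to a sequence, with the following property. If the matrices are independent and have rectangles $A_j\times B_j$, then the output law is within total variation distance $e^{-\Omega(N)}$ of $P_{A,B}$. The simulation does not know the rectangles.*

**Proof** Build a list for each address $(j,i)$. If entry $(i,\sigma)$ of matrix $j$ is one, omit $\sigma$. Otherwise insert a number of copies of $\sigma$ drawn from $\mathrm{Poisson}(\log2)$ conditioned to be positive. Shuffle the list. Then draw $rN^2/4$ uniform addresses, taking each payload from the corresponding list.

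A $\mathrm{Poisson}(\log2)$ variable is zero with probability $1/2$. So the counts are independent $\mathrm{Poisson}(\log2)$ variables outside the rectangles, and zero inside. Each list is therefore an i.i.d. sequence with the required distribution, cut at an independent Poisson length of mean at least $(N-\kappa)\log2$.

Except with probability $e^{-\Omega(N)}$, every list has at least $N/2$ entries and is used at most $N/2$ times. If a list runs out, output any sequence. All sampling can be done to total error $e^{-N}$ in polynomial time. ∎

To *embed* a $\nu$-vertex graph in a column set $I\subseteq[N]$ with $|I|\ge N/2$, split its vertices at random into halves. Map one half to rows and the other to columns in $I$, by random injections. Copy the adjacencies, and fill all remaining entries with fair bits.

An embedding of $G(\nu,1/2)$ is a uniform matrix. For a planted graph, call the split *even* if each half receives $\kappa$ clique vertices. This has probability $\Omega(\kappa^{-1/2})$, which exceeds $1/\kappa$ for large $\nu$. Given an even split, the matrix has a uniformly random $\kappa\times\kappa$ rectangle with columns in $I$.

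The following lemma is a bipartite form of the embedding argument of Hirahara and Shimizu (2023, 2024).

**Lemma 14** *Suppose that a randomized test accepts a sample from $\mu$ with probability $\pi\ge N^{-2}$. Then, with probability $1-o(1)$ over a planted graph, the test accepts a random embedding of that graph in $[N]$ with probability at least $\pi/(2\kappa)$. The $o(1)$ term is uniform over tests.*

**Proof** Fix the clique and an even split. Let $X$ be the vector of adjacency bits between the halves, excluding clique edges. We can generate $X$ backwards: draw the rectangle and the matrix, draw injections sending the clique halves onto the sides of the rectangle, and read off $X$. Each entry outside the rectangle is read with probability at most $\nu/N$.

Condition on acceptance. Averaged over the rectangle, the KL divergence of the outside entries from uniform is then at most $\log(1/\pi)$. Given the rectangle, the injections remain independent of these entries. Shearer's inequality (Chung et al., 1986) implies that reading each bit with probability at most $\rho$ retains, on average, at most a $\rho$ fraction of the divergence from uniform. By convexity, the divergence of $X$ is at most $(\nu/N)\log(1/\pi)=O(1/\log\nu)$.

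Pinsker's inequality and Bayes' rule now give
$$\mathbb E\,\big|\Pr(\text{accept}\mid X)/\pi-1\big|=o(1).$$
Average over even splits and apply Markov's inequality. For all but an $o(1)$ fraction of planted graphs, the acceptance probability given an even split is at least $\pi/2$. ∎

### 5.2 Sequential Predictors

**Theorem 15** *Assume Conjecture 11, and let $0<\varepsilon<1/2$. For every randomized polynomial-time predictor there are infinitely many $k$ for which its expected redundancy is at least $k^{3/2-\varepsilon}$ on some source in $\mathcal F_k$, with $n\le k^3$.*

**Proof** Suppose not. Given a graph, perform the following trial. Choose $j^*\in[r]$ uniformly. For $j\ne j^*$, draw uniform $\kappa$-sets $A_j$, uniformly random disjoint $\kappa$-sets $B_j$, and matrices with these rectangles. Let matrix $j^*$ be an embedding of the graph in the unused columns. Run the simulation and the predictor.

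Let $\mathcal T$ be the set of payload times of blocks whose address begins with $j^*$. The trial succeeds if
$$Y=\sum_{t\in\mathcal T}\log\big(Nq_t(x_t)\big)\ge\kappa^2/16.$$
We perform $N$ trials, and report a clique if any succeeds.

Suppose there is no planted clique. Up to the simulation error, each payload in $\mathcal T$ is uniform given the past, so $\mathbb Ee^Y\le1$. The probability of reporting a clique is at most $N(e^{-\kappa^2/16}+e^{-\Omega(N)})=o(1)$.

Now suppose a clique is planted, and condition on an even split. The $r$ rectangles have disjoint column sets, and their joint law does not depend on $j^*$. By Lemma 13, we may analyze a sequence drawn exactly from $P_{A,B}$. Put
$$Z=\sum_{t\in\mathcal T}\log\big(p_t(x_t)/q_t(x_t)\big).$$
Expected redundancy is a sum of nonnegative terms. Hence Lemma 12 and (9) give $\mathbb EZ\le k^{3/2-\varepsilon}/r=o(\kappa^2)$. Also $\mathbb Ee^{-Z}\le1$. By Observation 3 and Markov's inequality, $Z\le\kappa^2/16$ with probability $1-o(1)$. On the event (10),
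$$Y+Z=n_{j^*}\log\frac N{N-\kappa}\ge\kappa^2/8.$$

A trial with an even split thus succeeds with probability $1-o(1)$. For all but an $o(1)$ fraction of planted graphs, each trial therefore succeeds with probability at least $1/(2\kappa)$. Since $N/\kappa\to\infty$, we report a clique with probability $1-o(1)$, contradicting Conjecture 11. ∎

### 5.3 Arbitrary Compressors

A *compressor* is a deterministic injective map from $\Sigma^n$ to binary strings. It need not be sequential or efficiently decodable. Let $\ell(\mathbf x)$ be its output length multiplied by $\log2$. Its point-wise redundancy is $\ell(\mathbf x)+\log P(\mathbf x)$.

The preceding proof does not apply, because the savings of a compressor cannot be attributed to individual blocks. Instead, we replace the planted matrices one at a time by selected uniform matrices, trying to preserve the savings. The stage at which this fails yields a test for cliques.

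**Theorem 16** *Assume Conjecture 11, and let $0<\varepsilon<1/2$. For every polynomial-time compressor there are infinitely many $k$ for which some $P\in\mathcal F_k$ and some sequence of length at most $k^3$ satisfy*
$$\ell(\mathbf x)+\log P(\mathbf x)\ge k^{3/2-\varepsilon}.$$

**Proof** Suppose not. The source $P_0$ with all $B_j$ empty is uniform on a set of sequences. Write the size of this set as $e^{\ell_0}$. Let $\phi(y_1,\dots,y_r)$ be the probability that the simulation, given the matrices $y_j$, produces a sequence with
$$\ell(\mathbf x)\le\ell_0-r\kappa^2/32.$$
By injectivity and Lemma 13, independent uniform matrices satisfy
$$\mathbb E\phi\le2e^{-r\kappa^2/32}+e^{-\Omega(N)}=e^{-\Omega(N)}.\tag{11}$$

Now draw the matrices independently from $\mu$. Their column sets may overlap, so put $B_j'=B_j\setminus\bigcup_{i<j}B_i$. The union contains at most $N/4$ columns. By Hoeffding's inequality, all $|B'_j|\ge\kappa/2$ with probability $1-o(1)$. The source $P_{A,B'}$ belongs to $\mathcal F_k$. A sequence from $P_{A,B}$ that obeys (10) satisfies
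$$\log\frac{P_{A,B'}(\mathbf x)}{P_0(\mathbf x)}=\sum_jn_j\log\frac N{N-|B'_j|}\ge r\kappa^2/16.$$
Our supposition and (9) therefore give $\mathbb E\phi=1-o(1)$ under $\mu^r$.

Let $\phi_j(y_1,\dots,y_j)$ be the mean of $\phi$ when the remaining matrices are drawn from $\mu$. Set $\delta=1/(16r)$ and $\tau_j=3/4-4j\delta$. Then $\phi_0\ge\tau_0$ and $\tau_r=1/2$. For $j=1,\dots,r$, do the following.

1. Define a test on matrices $y$. It estimates $\phi_j(y_1,\dots,y_{j-1},y)$ by sampling, to within $\delta$ with failure probability $e^{-N}$. It accepts if the estimate is at least $\tau_j+\delta$.
2. Test $N^4$ fresh uniform matrices. If one is accepted, call it $y_j$ and go to the next stage.
3. Otherwise, test $N^2$ embeddings of the input graph in $[N]$, and halt. Report a clique exactly when one of them is accepted.

If all stages are completed, report no clique. The procedure runs in polynomial time.

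Suppose there is no planted clique. Fix a stage and its history, and let $\rho$ be the probability that its test accepts a uniform matrix. The graph has not yet been used, so each embedding is marginally uniform. The stage reports a clique with probability at most
$$(1-\rho)^{N^4}N^2\rho\le N^{-2}.$$
Summing over the stages gives $o(1)$.

Suppose a clique is planted. With probability $1-o(1)$ all estimates are accurate, and then each completed stage has $\phi_j\ge\tau_j$. Completing all stages would require one of $N^{4r}$ tuples of independent uniform matrices to have $\phi\ge1/2$. By (11), this has probability at most $2N^{4r}e^{-\Omega(N)}$, which is $o(1)$ because $r\log N=o(N)$.

With probability $1-o(1)$, we thus reach step 3 at a stage $j$ with $\phi_{j-1}\ge\tau_j+4\delta$. Since $0\le\phi_j\le1$,
$$\mu\{y:\phi_j(y_1,\dots,y_{j-1},y)\ge\tau_j+2\delta\}\ge2\delta.$$
The test therefore accepts $\mu$ with probability at least $\delta$, and it is independent of the graph. By Lemma 14, for almost all planted graphs it accepts each embedding with probability at least $\delta/(2\kappa)\ge1/(8N)$. So we report a clique with probability $1-o(1)$, contradicting Conjecture 11. ∎

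**Corollary 17** *Assume Conjecture 11, and let $0<\varepsilon<1/2$. No deterministic polynomial-time procedure, given the entire sequence, always finds a tree whose DECO log-loss is within $k^{3/2-\varepsilon}$ of that of the best tree.*

**Proof** Describe the tree in $O(k\log k)$ bits and apply arithmetic coding. By Lemma 2, the resulting compressor has point-wise redundancy at most $k^{3/2-\varepsilon}+O(k\log^3k)$ on $\mathcal F_k$ for $n\le k^3$. This contradicts Theorem 16 with $\varepsilon/2$. ∎

**Remark 18** Our hard sources have size nearly linear in $k$. The bipartite planted clique conjecture (Brennan and Bresler, 2020) gives the same factor at larger sizes. Fix an integer $d\ge1$, and let $N$ run over powers of two. That conjecture implies that an all-ones $a\times b$ rectangle in an $N^{3d}\times N$ matrix cannot be detected efficiently when $a=N^d$ and $b=\lceil N^{(1-\varepsilon)/2}\rceil$.

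Use one such matrix, with one address per row and $N^{3d+1}/4$ blocks. The proofs of Lemmas 12 and 13 give a source with $L=O(k^d\log k)$, and $\log(P/P_0)\ge ab/8$ with high probability. Suppose that a polynomial-time compressor has expected redundancy $o(ab)$. Its Kraft sum is polynomially bounded, so Observation 3 and Markov's inequality give $\ell(\mathbf x)\le\ell_0-ab/16$ with high probability. This event has probability $o(1)$ under $P_0$, and so detects the rectangle. Hence the expected redundancy is at least $k^{d+1/2-\varepsilon}$ for infinitely many $k$.

## 6. Related Work

The closest work is that of Begleiter and El-Yaniv (2006). Lemma 2 is their argument restricted to contexts that occur. They also state that exact optimization of the decomposition is NP-hard. That statement leaves open both approximate optimization and algorithms that use no tree. Volf (2002) studied the choice of tree empirically. Table 1 summarizes what our results add.

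| Method | Worst-case factor over $L$ | Reference |
|---|---|---|
| DECO with a frequency-based tree | $k$ | Theorem 4, Remark 7 |
| PAIRS | at most $\sqrt k$ | Theorem 10 |
| Any polynomial-time predictor, under Conjecture 11 | at least $k^{1/2-\varepsilon}$ | Theorem 15 |
| Mixture of all trees (exponential time) | at most $1$ | Lemma 2 |

Table 1: Expected redundancy divided by $L$, omitting logarithmic factors.

Similar gaps are known in matrix estimation. Shah et al. (2016) proved a square-root computational price for adaptive estimation from pairwise comparisons, assuming planted clique. Luo and Gao (2023) proved lower bounds for low-degree estimators of block models with many communities. In prediction, Awasthi et al. (2015) used planted problems to bound the regret of online local learning, and Han et al. (2024) gave conditional lower bounds for hidden Markov models. None of these results concerns alphabet decomposition.

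Several of our tools are borrowed. Lemma 5 is a log-loss version of the standard internal-regret construction. Wu et al. (2004) combined pairwise classifiers through a stationary distribution. Converting graph edges into Poisson counts follows Brennan et al. (2018). Planting all but one of the hidden sets, as in Theorem 15, follows Kothari et al. (2023). The replacement process in Theorem 16 is in the spirit of dense model arguments (Reingold et al., 2008).

## 7. Concluding Remarks

Huffman's tree can lose a factor of order $k$ against the best decomposition. Under the planted clique conjecture, efficient prediction can halve this exponent, and can do no better. The optimal exponent is attained by a flat scheme built from pairs of symbols. We have not tested PAIRS on real data, and it is much slower than DECO.

Two limitations suggest further work. First, Theorem 10 bounds expected redundancy. For individual sequences, Remark 7 and Theorem 16 only place the optimal exponent between $1/2$ and $1$. Second, the hard sources use context trees with few live branches. Our computational lower bounds therefore concern the redundancy that DECO attains, as bounded in Lemma 2. They do not apply to the looser guarantee that charges for all $k$ children of every split context.

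## Appendix A. Proof of Lemma 8

**Proof of (i)** We may assume $p(a),p(b)>0$. Put $\rho_a=\sqrt{q(a)/p(a)}$, define $\rho_b$ likewise, and suppose $\lambda=\rho_a/\rho_b\le1$. The KL divergence is at least the sum of squared differences of square roots. Hence,
$$\begin{aligned}d(a,b)&\ge\min\{p(a),p(b)\}\,\min_z\big[(1-z\rho_a)^2+(1-z\rho_b)^2\big]\\&=\min\{p(a),p(b)\}\,\frac{(1-\lambda)^2}{1+\lambda^2}.\end{aligned}$$
Also $\lambda^2u(a)\le u(b)\le u(a)\le4$, so $|u(a)-u(b)|\le8(1-\lambda)$. The claim follows since $1+\lambda^2\le2$. ∎

**Proof of (ii)** Add $\eta\sum_a(q(a)-f(a))=0$ to the left side and compare term by term. A symbol with $p(a)=0$ contributes $\eta q(a)$, which suffices. Otherwise put $z=q(a)/p(a)$ and $y=f(a)/p(a)$. The contribution is $p(a)\psi(z,y)$, where
$$\psi(z,y)=\log(1-\eta+\eta y/z)+\eta(z-y).$$
Since $\xi$ sums to zero, it is enough to show that, with $u=\min\{4,1/z\}$,
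$$\psi(z,y)\ge\frac\eta2(1-\sqrt z)^2+\eta(y-1)(u-1)-32\eta^2(y-1)^2+\mathbf 1_{\{y\ge1/2\}}\log^+\frac\eta{4z}.\tag{12}$$

Let $z\ge1/4$. Then
$$\begin{aligned}\psi(z,y)&\ge\eta\frac{(1-z)^2}z+\eta(y-1)(u-1)-\eta^2\frac{(y-z)^2}{z^2}\\&\ge\frac\eta2\cdot\frac{(1-z)^2}z+\eta(y-1)(u-1)-32\eta^2(y-1)^2.\end{aligned}\tag{13}$$
The first step uses $\log(1+w)\ge w-w^2$ for $w\ge-1/2$. The second uses $\eta\le1/16$ and
$$(y-z)^2/z^2\le32(y-1)^2+8(1-z)^2/z.$$
Now (12) follows, because $(1-z)^2/z\ge(1-\sqrt z)^2$ and the last term of (12) vanishes.

Let $z<1/4$, so that $u=4$. We have
$$\psi(z,y)=\psi(\tfrac14,y)-\eta(\tfrac14-z)+\log\frac{1-\eta+\eta y/z}{1-\eta+4\eta y}.$$
Apply (13) at $1/4$. Its first term is $9\eta/8$, which still exceeds $\eta/2$ after subtracting $\eta/4$. The final logarithm is nonnegative and increasing in $y$, and at $y=1/2$ it is at least $\log(\eta/(4z))$. This proves (12). ∎
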